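# Verification of Randomised Strategic Abilities in Homogeneous Dynamic Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous dynamic multi-agent systems (HDMAS) of De Masellis and Goranko, the next state is selected by Presburger conditions on how many agents take each action, and specifications quantify over the numbers of controllable and uncontrollable agents. Their model checking procedure covers pure strategies. We solve the problem for randomised strategies, in finite-state models with possibly probabilistic transitions, where each of the two teams randomises jointly.

For every ω-regular objective, the supremum of the probabilities that some number of controllable agents can guarantee against every number of opponents is an algebraic number, computable in elementary time. It need not be attained by any number of agents. The value with the two quantifiers exchanged is algebraic and computable too. As a consequence, model checking is decidable for a probabilistic extension of the HDMAS logic that keeps its restrictions on quantifiers, admits all LTL objectives, and compares game values with rational thresholds. The proof reduces the choice of a randomised joint action to a linear equation over polynomials with nonnegative coefficients.

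We also show that the problem becomes undecidable, and the corresponding values inapproximable, if the two teams consist of agents of different types, or if one quantified variable may give the size of both teams.

## 1 Introduction

**The framework.** De Masellis and Goranko [15] study concurrent games between a team of $C$ controllable agents, directed by a supervisor, and a team of $N$ uncontrollable ones. The agents are *homogeneous*: the system sees how many of them take each action, and it does not see to which team they belong. Their logic, a variant of ATL [1], can ask whether some $C$ suffices against every $N$, or whether every $N$ can be countered by some $C$. They decide such questions by a fixpoint computation that calls Presburger arithmetic at each step.

All strategies in [15] are pure, so the supervisor wins only if she would also win after announcing her moves. In a game with simultaneous moves this is a severe restriction. The application proposed in [15], multi-round games of Colonel Blotto type, is a classical case where good play requires randomisation. We therefore ask *with what probability* a team can achieve an objective when neither team has a bounded size. The following scenario shows what changes.

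*Anonymous users send requests over two channels, in rounds. If the two loads are equal, the system crashes. If the first load minus the second is $-1$ or $2$, a handshake completes and the system is safe from then on. Any other outcome leads to a new round. A supervisor directs $C$ users and wants to avoid a crash, however many hostile users there are.*

With pure strategies the supervisor loses for every $C$. With randomisation and large $C$, she can make a crash within any fixed number of rounds as unlikely as she wishes. Over an unbounded horizon, however, the probabilities that she can guarantee are exactly those strictly below
$$\frac{3}{3+\sqrt[3]{4}}\approx 0.654 .$$
So there is no cutoff for $C$, and the quantifiers over agents cannot be moved inside the fixpoint computation as they are in [15]. Solving the games for $C=0,1,2,\dots$ gives lower bounds only.

**Results.** We consider finite-state HDMAS, possibly with probabilistic transitions. Each team draws its joint action from a distribution of its choice.

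1. For ω-regular objectives, the values $\sup_C\inf_N$ and $\inf_N\sup_C$ are algebraic and computable in elementary time, and it is decidable whether they are attained (Theorem 5).
2. Whatever $C$ agents can approach against all $N$, a possibly larger team can guarantee exactly, with no memory beyond an automaton for the objective (Theorems 1 and 5).
3. Model checking is decidable in elementary time for the logic with LTL objectives, rational thresholds on values, and the quantifiers permitted in [15] (Theorem 6).
4. The concluding section of [15] names two extensions that are unproblematic for pure strategies: several types of agents, and quantification of the form $\exists y\langle\!\langle y,y\rangle\!\rangle$. With randomisation both are undecidable, even when the value in question is promised to be $0$ or $1$ (Theorem 7).

Homogeneity enters through one observation. Since the system cannot tell friends from opponents, a randomised action that works against any number of opponents keeps working when friends join in. Independent subteams can therefore meet finitely many linear requirements at once. This reduces the infinite game to a convex cone of one-step requirements at each state. Our main technical result is that this cone is effectively semialgebraic (Theorem 4).

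**Structure and content of the paper.** Section 2 defines the models and their values. Section 3 introduces the logic and characterises the values by certificates built from the one-step cones. Section 4 computes the cones, and Section 5 gives the model checking algorithm. Section 6 contains the undecidability results, and Section 7 lists open questions.

**Related work.** The closest work is [15], from which we take the models, the quantifier discipline and the use of monotonicity. Lomuscio and Pirovano [25] verify strategic properties of parameterised probabilistic systems. Their agents have local states, and their abstraction is complete for one of their two logics and partial for the other. We know of no earlier exact algorithm for infinite-horizon values of concurrent games between two unbounded teams. Other related lines of work, and the tools we borrow, are the following.

– Finite concurrent stochastic games are solved in [3, 4, 20]; see [5] for recent complexity bounds and [13, 24] for the associated logics. Evangelidis and Parker [19] exploit action counts in such games, for a fixed number of players. Our certificates follow the familiar pattern of a one-step inequality together with a condition on end components [2, 3, 20].

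– Games with an unknown number of players are studied in [7, 8, 9, 14, 23], for sure or almost-sure winning.

– Capraro and Morrison [12] solve one-shot games whose payoff depends on the semigroup product of the two moves, using invariant means. Such means give weight zero to both exits in our scenario, so they do not determine its value. Making an inequality true by adding independent noise is also the subject of [29].

– Bolte, Gaubert and Vigeral [10] analyse stochastic games with compact action sets through the definability of their one-step operators. Our action sets are discrete and unbounded.

– Einsiedler, Mouat and Tuncel [18] characterise the modules over Laurent polynomials that contain a positive vector. Dong [16] generalises the characterisation and proves decidability for integer coefficients. Both use Gröbner bases, as we do. We rely on the characterisation, but our coefficients are unknown game values. We therefore need a single formula valid for all real coefficients (Theorem 3).

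## 2 Preliminaries and modelling framework

For $k\in\mathbb N^n$ let $|k|=k_1+\dots+k_n$, and let $B_C=\{k\in\mathbb N^n:|k|\le C\}$. A vector in $B_C$ is a **joint action** of $C$ agents: $k_i$ of them take action $i$, and the rest are idle. We write $\mathrm{Dist}(Z)$ for the set of finitely supported probability distributions on $Z$.

*Elementary* means bounded by a tower of exponentials of fixed height. Quantifier elimination takes elementary time both in Presburger arithmetic [28] and in the ordered field of reals [6]. A **real formula** is a first-order formula of that field with rational coefficients.

**Definition 1.** A **stochastic HDMAS** $\mathcal M$ consists of a finite set $S$ of states labelled with atomic propositions, a number $n\ge1$ of non-idle actions, and a transition function $\delta:S\times\mathbb N^n\to\mathrm{Dist}(S)$. For each $s$, the function $\delta(s,\cdot)$ is given by finitely many Presburger formulae, the **guards**, which partition $\mathbb N^n$, and by a distribution with rational probabilities for each guard. The model is **deterministic** if all these distributions are point masses.

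The finite models of [15] are deterministic models in this sense. An action that is unavailable at a state does not occur in its guards, so taking it amounts to idling.

**Example 1.** The scenario of the introduction has $n=2$, a state $s$, and absorbing states $\mathit{crash}$ and $\mathit{safe}$. From $s$, the guard $x_1=x_2$ leads to $\mathit{crash}$, the guard $x_1-x_2\in\{-1,2\}$ leads to $\mathit{safe}$, and all other vectors lead back to $s$.

**Definition 2.** In the game $\mathcal M[C,N]$, at state $s$, the **controller** picks $k\in B_C$ and the **opponent** simultaneously picks $\ell\in B_N$. The next state is drawn from $\delta(s,k+\ell)$. Their **strategies** are maps $\sigma:S^+\to\mathrm{Dist}(B_C)$ and $\tau:S^+\to\mathrm{Dist}(B_N)$. A strategy is **positional** if it depends only on the last state. For an ω-regular set $\Omega\subseteq S^\omega$, let
$$\mathrm{val}_{C,N}(s,\Omega)=\sup_\sigma\inf_\tau\ \Pr\nolimits_s^{\sigma,\tau}(\Omega).$$

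The **Muller objective** given by $\mathcal F\subseteq 2^S$ consists of the plays whose set of infinitely often visited states belongs to $\mathcal F$. We use four standard facts about games with finitely many states and actions.

- **(G1)** For ω-regular objectives, $\sup_\sigma\inf_\tau$ equals $\inf_\tau\sup_\sigma$, and this value can be compared with a rational number in elementary time [4, 26].
- **(G2)** For a Muller objective with value vector $v$, the number $v(s)$ is the value of the matrix game at $s$ whose payoff is the expectation of $v$ at the next state [4].
- **(G3)** A player whose objective is to avoid a set of states has a positional strategy that is optimal from every state [4].
- **(G4)** In a Markov decision process, under any strategy, the state-action pairs that occur infinitely often almost surely form an *end component* [2]. That is, their transitions stay within their set of states and make that set strongly connected.

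**Lemma 1.**

1. $\mathrm{val}_{C,N}(s,\Omega)$ is nondecreasing in $C$ and nonincreasing in $N$.
2. $\mathrm{val}_{C,N}(s,\Omega)=1-\mathrm{val}_{N,C}(s,S^\omega\setminus\Omega)$.
3. From $\mathcal M$ and $C$ one can compute in elementary time a number $b(C)$ with the following property. For every $\ell\in\mathbb N^n$ there is $\ell'\in B_{b(C)}$ such that $\delta(s,k+\ell)=\delta(s,k+\ell')$ for all $s\in S$ and $k\in B_C$.
4. $\mathrm{val}_{C,N}$ is constant in $N$ for $N\ge b(C)$, and constant in $C$ for $C\ge b(N)$.

*Proof.* Claim 1 holds because the sets $B_C$ increase. Claim 2 follows from (G1) and the symmetry of $k+\ell$. For claim 3, the tuple $(\delta(s,k+\ell))_{s\in S,k\in B_C}$ takes finitely many values as $\ell$ varies. That all of them are taken on $B_b$ is a Presburger property of $b$, so the least such $b$ can be computed. Replacing $\ell$ by $\ell'$ does not change the distribution of plays. This gives the first half of claim 4, and claim 2 gives the second. ∎

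We write $\mathrm{val}_{C,\infty}$ and $\mathrm{val}_{\infty,N}$ for the eventual values in claim 4.

**Definition 3.** The **lower** and **upper values** are
$$\underline{\mathrm{val}}(s,\Omega)=\sup_C\mathrm{val}_{C,\infty}(s,\Omega),\qquad \overline{\mathrm{val}}(s,\Omega)=\inf_N\mathrm{val}_{\infty,N}(s,\Omega).$$

By claim 3, $\mathrm{val}_{C,\infty}$ is also the value against an opponent whose number of agents changes from round to round without any bound.

## 3 Logic for specification and verification of stochastic HDMAS

### 3.1 Formal syntax and semantics

As in [15], there are two variables $y_1,y_2$, which count controllable and uncontrollable agents, and there are parameters, which cannot be quantified.

**Definition 4.** The state formulae $\varphi$ and path formulae $\chi$ of the logic $\mathcal L_{\mathrm P}$ are
$$\varphi::=\top\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle t_1,t_2\rangle\!\rangle^{\bowtie p}\chi\mid\forall y\,\varphi\mid\exists y\,\varphi ,$$
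$$\chi::=\varphi\mid\neg\chi\mid\chi\wedge\chi\mid\mathsf X\chi\mid\chi\,\mathsf U\,\chi .$$
Here $a$ is an atomic proposition, ${\bowtie}\in\{\ge,>\}$, $p\in[0,1]$ is rational, $y\in\{y_1,y_2\}$, and $t_i$ is a numeral, a parameter or $y_i$. In $\forall y\,\varphi$ and $\exists y\,\varphi$, every free occurrence of $y$ in $\varphi$ must be **positive**, that is, under an even number of negations. The operators $\vee$, $\mathsf F$ and $\mathsf G$ are the usual abbreviations.

**Definition 5.** Let $\theta$ assign natural numbers to the variables and parameters. Then $\mathcal M,s,\theta\models\langle\!\langle t_1,t_2\rangle\!\rangle^{\bowtie p}\chi$ iff
$$\mathrm{val}_{\theta(t_1),\theta(t_2)}\big(s,\{\pi\in S^\omega:\mathcal M,\pi,\theta\models\chi\}\big)\bowtie p .$$
Quantifiers range over $\mathbb N$, and the remaining clauses are those of LTL.

*Remark 1.* Optimal strategies need not exist in concurrent games, and we compare the *value* with $p$. Thus $\ge p$ says that $p-\varepsilon$ can be guaranteed for every $\varepsilon>0$. For $>p$ this reading agrees with asking for a single strategy whose guarantee exceeds $p$. Under the prefix $\exists y_1\forall y_2$ and for a fixed objective, the two readings agree for $\ge p$ as well, by Theorem 5.

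**Lemma 2.** If all free occurrences of $y_1$ in $\varphi$ are positive, increasing $\theta(y_1)$ preserves the truth of $\varphi$. If all free occurrences of $y_2$ are positive, decreasing $\theta(y_2)$ preserves it.

*Proof.* Use induction on state and path formulae, together with the reverse claims for variables whose free occurrences are all negative. Negation exchanges the two claims. For a strategic operator, use Lemma 1(1) and the monotonicity of the value in the objective. All other constructs are monotone in their arguments. ∎

### 3.2 Securable vectors

A **mixed action** is an element $\mu$ of $\mathrm{Dist}(\mathbb N^n)$. Its support is finite, so a large enough team can play it. Put
$$\delta_\mu(s,\ell)=\sum_k\mu(k)\,\delta(s,k+\ell).$$
For fixed $\mu$ and $s$, this takes finitely many values as $\ell$ ranges over $\mathbb N^n$.

**Definition 6.** A mixed action $\mu$ **secures** $u\in\mathbb R^S$ at $s$ if $\delta_\mu(s,\ell)\cdot u\ge0$ for all $\ell\in\mathbb N^n$. The set of vectors secured at $s$ by some mixed action is denoted $K_s$.

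**Lemma 3.** Every finite subset of $K_s$ is secured at $s$ by a single mixed action.

*Proof.* Let $\mu*\mu'$ be the distribution of the sum of independent samples from $\mu$ and $\mu'$. Then
$$\delta_{\mu*\mu'}(s,\ell)=\sum_{k'}\mu'(k')\,\delta_\mu(s,k'+\ell).$$
Hence $\mu*\mu'$ secures everything that $\mu$ secures and, by symmetry, everything that $\mu'$ secures. ∎

In particular, $K_s$ is a convex cone. It need not be closed, and its boundary will matter. The cone also records qualitative information. For $t\in E\subseteq S$ and $c\ge0$, let
$$u_{E,t,c}=c\,\mathbf 1_{S\setminus E}-\mathbf 1_{\{t\}} .$$

**Lemma 4.** A mixed action $\mu$ secures $u_{E,t,c}$ at $s$ for some $c\ge 0$ iff there is no $\ell\in\mathbb N^n$ such that $\delta_\mu(s,\ell)$ is concentrated on $E$ and gives $t$ positive probability.

*Proof.* Such an $\ell$ makes $\delta_\mu(s,\ell)\cdot u_{E,t,c}$ negative for every $c$. If there is none, then each of the finitely many distributions $\delta_\mu(s,\ell)$ that gives $t$ positive probability also gives $S\setminus E$ positive probability. So a large $c$ works. ∎

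### 3.3 Certificates and positional strategies

For $s,t\in E$, write $s\to_E t$ if $u_{E,t,c}\notin K_s$ for all $c\ge0$. A nonempty set $E\subseteq S$ is a **trap** if for all $s,t\in E$ there is a nonempty $\to_E$-path from $s$ to $t$.

**Definition 7.** A **certificate** for the Muller objective given by $\mathcal F$ is a vector $v\in[0,1]^S$ such that

- **(C1)** $v-v(s)\mathbf 1_S\in K_s$ for every $s\in S$;
- **(C2)** $v$ vanishes on every trap that is not in $\mathcal F$.

**Theorem 1.** Let $\Omega$ be a Muller objective.

1. For every $C$, the vector $\mathrm{val}_{C,\infty}(\cdot,\Omega)$ is a certificate.
2. For every certificate $v$ there are a number $C$ and a positional strategy $\sigma$ for $C$ agents such that $\Pr_s^{\sigma,\tau}(\Omega)\ge v(s)$ for all $s$, all $N$ and all strategies $\tau$ for $N$ agents.

*Proof.* (1) Let $N=b(C)$, and let $v$ be the value vector of $\mathcal M[C,N]$. By (G2), for each $s$ there is $\mu\in\mathrm{Dist}(B_C)$ with $\delta_\mu(s,\ell)\cdot v\ge v(s)$ for all $\ell\in B_N$. By Lemma 1(3) this holds for all $\ell\in\mathbb N^n$, which proves (C1).

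For (C2), let $E\notin\mathcal F$ be a trap and let $t\in E$. Let $R_t$ be the set of plays $s_0s_1\dots$ such that, for some $i\ge1$, we have $s_i=t$ and $s_1,\dots,s_i\in E$. We claim that the controller's value for avoiding $R_t$ in $\mathcal M[C,N]$ is $0$ at every state of $E$.

Redirect the transitions that enter $t$ to one new absorbing state, and those that leave $E$ to another. Avoiding $R_t$ then means avoiding the first new state. By (G3), the controller has an optimal positional strategy $(\mu_s)_{s\in E}$ for this.

For $s\in E$, let $s\to_E s'$ be the first edge of a shortest nonempty path from $s$ to $t$. No vector $u_{E,s',c}$ is secured by $\mu_s$. So Lemma 4 gives $\ell_s$ such that $\delta_{\mu_s}(s,\ell_s)$ is concentrated on $E$ and gives $s'$ positive probability. By Lemma 1(3) we may take $\ell_s\in B_N$. These choices define a Markov chain on $E$ in which $t$ is reachable from every state by a nonempty path. Hence $R_t$ has probability $1$, which proves the claim.

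By (G1), for all $s,t\in E$ and $\eta>0$, the opponent has a strategy that achieves $R_t$ from $s$ with probability at least $1-\eta$ against every controller strategy. Let him play in phases $j=1,2,\dots$, with targets cycling through $E$ and with $\eta=\varepsilon2^{-j}$. A phase ends when its target is reached. From any state of $E$, all phases succeed with probability at least $1-\varepsilon$. In that case the states visited infinitely often are exactly those of $E$, and the controller loses. As $\varepsilon>0$ is arbitrary, $v$ vanishes on $E$.

(2) By Lemma 3, choose for each $s$ a mixed action $\mu_s$ that secures the following vectors at $s$:

- the vector $v-v(s)\mathbf 1_S$;
- one vector $u_{E,t,c}$ for each pair $(E,t)$ such that $s,t\in E$ and $s\to_E t$ fails.

Let $\sigma$ play $\mu_s$ at $s$, and take $C$ such that $B_C$ contains all the supports. Fix $N$, $\tau$ and an initial state $s_0$. By the first item, $v(s_i)$ is a bounded submartingale. So it converges almost surely, and its limit has expectation at least $v(s_0)$.

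By (G4), the pairs $(s,\ell)$ that occur infinitely often almost surely form an end component. Let $E$ be its set of states. If it has a transition from $s$ to $t$, then some $\delta_{\mu_s}(s,\ell)$ is concentrated on $E$ and gives $t$ positive probability. By Lemma 4 and the second item, $s\to_Et$. Thus $E$ is a trap.

If the play is not in $\Omega$, then $E\notin\mathcal F$, and (C2) gives $\lim v(s_i)=0$. Therefore $\lim v(s_i)\le\mathbf 1_\Omega$ almost surely, and $\Pr(\Omega)\ge v(s_0)$. ∎

**Example 2.** Consider $\mathsf G\neg\mathit{crash}$ in Example 1. Since $\mathit{crash}$ is absorbing, we may treat this as the Muller objective that $\mathit{crash}$ is visited finitely often. The only losing trap is $\{\mathit{crash}\}$, and in a certificate we may raise $v(\mathit{safe})$ to $1$. So $v(s)=p$ is possible iff $K_s$ contains the vector $u$ with entries $0,\ 1-p,\ -p$ at $s,\ \mathit{safe},\ \mathit{crash}$.

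Let $f_p=(1-p)(X^{-1}+X^2)-p$ and $P=\sum_k\mu(k)X^{k_2-k_1}$. Then $\delta_\mu(s,\ell)\cdot u$ is the coefficient of $X^{\ell_1-\ell_2}$ in $Pf_p$. We thus need a nonzero $P$ such that both $P$ and $Pf_p$ have nonnegative coefficients. For this it is necessary that $f_p>0$ on $(0,\infty)$, and by Pólya's theorem [21, Theorem 56] it is also sufficient.

The minimum of $X^{-1}+X^2$ on $(0,\infty)$ is $3/\sqrt[3]4$. So the lower value is $3/(3+\sqrt[3]4)$, and it is not attained. The upper value is $1$, since the joint action $(N+1,0)$ never causes a crash against $N$ agents.

## 4 Computing the securable vectors

Let $A=\mathbb R[X_1^{\pm1},\dots,X_n^{\pm1}]$, and let $A^+$ be the set of its *nonzero* elements with nonnegative coefficients. We first express membership in $K_s$ by one linear equation over $A^+\cup\{0\}$. Then we show that the solvability of such an equation is a first-order property of its coefficients.

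### 4.1 From guards to a linear equation

We identify a function $f:\mathbb Z^n\to\mathbb R$ supported in a translate of $\mathbb N^n$ with the series $\sum_xf(x)X^x$. These series form a ring containing $A$, in which $1-X^h$ has the inverse $\sum_{j\ge0}X^{jh}$ for every nonzero $h\in\mathbb N^n$. We write $f\ge0$ if all coefficients of $f$ are nonnegative.

Fix a state $s$. After quantifier elimination, its guards are Boolean combinations of inequalities $\lambda(x)\ge c$ and of congruences modulo a common number $\kappa\ge1$. Let $L$ be a finite set of integer linear forms that is closed under negation and contains these forms $\lambda$ and the coordinate forms. A **cell** is a set
$$\{x\in\mathbb Z^n:\ x\equiv r \pmod{\kappa},\ \ \lambda(x)\ge c_\lambda\text{ for all }\lambda\in L'\},$$
where $r\in\mathbb Z^n$, the $c_\lambda$ are arbitrary integers, and $L'\subseteq L$ contains all coordinate forms. A function is **cellular** if it is a real linear combination of indicator functions of cells.

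Translates of cells are cells, so the cellular functions form an $A$-module. This module contains the following functions:

- for $t\in S$, the function $F_t$ that equals $\delta(s,x)(t)$ for $x\in\mathbb N^n$ and is zero elsewhere;
- the indicator function $W$ of $\{x\in\mathbb N^n: x_i=0\text{ for some }i\}$.

For each $L'$ as above, the monoid
$$\Lambda_{L'}=\{h\in\kappa\mathbb Z^n:\lambda(h)\ge0\text{ for all }\lambda\in L'\}\subseteq\mathbb N^n$$
has a finite set $H_{L'}$ of nonzero generators, computable in elementary time [30, Chapter 16]. Let $H$ be the union of these sets. For $I\subseteq H$ put $D_I=\prod_{h\in I}(1-X^h)$, and let $D=D_H$.

There are infinitely many cells, but finitely many series generate all nonnegative cellular functions. The proof is a Stanley decomposition (cf. [31]).

**Lemma 5.** Let $f$ be cellular. Then $Df\in A$. Moreover, $f\ge0$ iff $Df=\sum_{I\subseteq H}q_ID_I$ for some $q_I\in A^+\cup\{0\}$.

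*Proof.* Such a representation gives $f=\sum_Iq_I\prod_{h\in H\setminus I}(1-X^h)^{-1}\ge0$.

For the converse, write $f$ as a combination of indicator functions of finitely many cells. Their inequalities and the residues modulo $\kappa$ cut $\mathbb Z^n$ into finitely many pieces on which $f$ is constant. A piece on which $f\ne0$ lies in one of these cells and, since $L=-L$, is itself a cell. Hence a nonnegative cellular function is a nonnegative combination of indicator functions of cells. Both remaining claims therefore follow once we have the representation for the indicator function of a single cell $Y$.

The map $x\mapsto(\lambda(x)-c_\lambda)_{\lambda\in L'}$ embeds $Y$ in $\mathbb N^{L'}$. By Dickson's lemma, the set $Y_0$ of points with minimal image is finite. If the image of $x\in Y$ dominates that of $y\in Y_0$, then $x-y\in\Lambda_{L'}$. Also $Y+\Lambda_{L'}\subseteq Y$. We obtain a surjection
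$$Y_0\times\mathbb N^{H_{L'}}\to Y,\qquad (y,z)\mapsto y+\sum_hz_hh .$$

Order its domain lexicographically, and keep only the least element of each fibre. If $(y,z)$ is discarded in favour of $(y',z')$, then for every $e\in\mathbb N^{H_{L'}}$ the pair $(y',z'+e)$ precedes $(y,z+e)$ in the same fibre. So for each $y$ the discarded $z$ form an upward closed set.

By Dickson's lemma again, there is an integer $a$ such that whether $(y,z)$ is kept depends only on $y$ and the numbers $\min(z_h,a)$. The kept pairs thus form a finite disjoint union of sets $\{y\}\times(z+\mathbb N^J)$ with $J\subseteq H_{L'}$. Consequently, $\mathbf 1_Y$ is a finite sum of series $X^x\prod_{h\in J}(1-X^h)^{-1}$. Multiplication by $D$ turns each of them into $X^xD_{H\setminus J}$. ∎

The Laurent polynomials $DF_t$ and $DW$ can be computed in elementary time. Indeed, their coefficient functions are explicit combinations of translates of $F_t$ and $W$. So their level sets are Presburger definable, and by Lemma 5 their supports are finite.

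**Lemma 6.** A vector $u\in\mathbb R^S$ belongs to $K_s$ iff the equation
$$P\cdot\sum_{t\in S}u(t)\,DF_t\;+\;Q\cdot DW\;-\;\sum_{I\subseteq H}q_I\,D_I=0\tag{1}$$
has a solution with $P\in A^+$ and $Q,q_I\in A^+\cup\{0\}$.

*Proof.* Let $F=\sum_tu(t)F_t$. The function $PF+QW$ is cellular. By Lemma 5, equation (1) is therefore solvable iff $PF+QW\ge0$ for some $P\in A^+$ and $Q\in A^+\cup\{0\}$. For a mixed action $\mu$, put $P_\mu=\sum_k\mu(k)X^{-k}$. Then
$$(P_\mu F)(\ell)=\delta_\mu(s,\ell)\cdot u\qquad\text{for all }\ell\in\mathbb N^n .$$

Suppose that $\mu$ secures $u$. Then $P_\mu F$ is bounded, is nonnegative on $\mathbb N^n$, and is supported in $(-a,\dots,-a)+\mathbb N^n$ for some $a\in\mathbb N$. A point $x$ where it is negative has a coordinate $x_i\in[-a,-1]$. So $x$ lies in the support of $X^yW$, where $y_i=x_i$ and $y_j=-a$ for $j\neq i$. Hence $P_\mu F+QW\ge0$ when $Q$ is a large multiple of $\sum_{y\in\{-a,\dots,0\}^n}X^y$.

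Conversely, suppose $PF+QW\ge0$. Choose $z\in\mathbb N^n$ whose coordinates exceed all exponents in $P$ and $Q$. Then $QW$ vanishes on $z+\mathbb N^n$, so $X^{-z}PF$ is nonnegative on $\mathbb N^n$. Also, $X^{-z}P$ is a positive multiple of some $P_\mu$. This $\mu$ secures $u$. ∎

### 4.2 Positive solutions, uniformly in the coefficients

A vector in $A^m$ is **positive** if all its coordinates lie in $A^+$. A submodule $M\subseteq A^m$ is **positive** if it contains a positive vector. For $\xi\in\mathbb R^n$ and a polynomial $f$, let $\mathrm{in}_\xi(f)$ be the part of $f$ formed by the monomials $X^a$ for which $\xi\cdot a$ is largest.

**Theorem 2 (Einsiedler, Mouat and Tuncel).** A submodule $M\subseteq A^m$ is positive iff both of the following hold.

- **(P1)** For every $r\in\mathbb R_{>0}^n$ there is $q\in M$ with $q(r)\in\mathbb R^m_{>0}$.
- **(P2)** For every $\xi\in\mathbb R^n\setminus\{0\}$ there is $q\in M$ with $\mathrm{in}_\xi(q_j)\in A^+$ for all $j$.

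This is [18, Theorem 1.3]; in the form stated it is also the case of [16, Theorem 3.8] in which both index sets are full. Condition (P2) still quantifies over polynomials of unbounded degree. We replace it by a recursion on the number of variables.

A **term** is a vector $X^ae_j$, where $e_1,\dots,e_m$ is the standard basis. A **weight** $w=(\xi,\alpha)\in\mathbb R^n\times\mathbb R^m$ gives this term the degree $\xi\cdot a+\alpha_j$. Let $\deg_w(q)$ be the largest degree of a term of $q$, and let $\mathrm{in}_w(q)$ be the part of $q$ of that degree, with $\mathrm{in}_w(0)=0$.

When $\xi\ne0$, let $i$ always denote the least index with $\xi_i\neq0$, and define
$$q^w=\mathrm{in}_w(q)\big|_{X_i=1},\qquad M^w=\mathrm{span}_{\mathbb R}\{q^w:q\in M\}.$$
Then $M^w$ is a module over the Laurent polynomials in the other $n-1$ variables. We use the same notation for vectors with real exponents. Substituting $X_i=1$ merges no two terms of $\mathrm{in}_w(q)$, because the degree of a term, its index $j$ and its other exponents determine its exponent of $X_i$.

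**Lemma 7.** Let $\xi\ne0$. Every $f\in M^w$ equals $q^w$ for a finite sum
$$q=\sum_kX_i^{\rho_k}g_k ,$$
where $g_k\in M$ and the real numbers $\rho_k$ are pairwise incongruent modulo $1$. In particular, different summands have no term in common.

*Proof.* We may assume $f\ne0$. Write $f=\sum_kg_k^w$ with nonzero $g_k\in M$, and put $\rho_k=-\deg_w(g_k)/\xi_i$. All terms of $q$ have degree at most $0$. Its part of degree $0$ is $\sum_kX_i^{\rho_k}\mathrm{in}_w(g_k)$, which becomes $f$ when $X_i=1$. This part is therefore nonzero and equals $\mathrm{in}_w(q)$. Summands whose exponents $\rho_k$ differ by an integer can be merged into one. ∎

**Lemma 8.** A submodule $M\subseteq A^m$ is positive iff it satisfies (P1) and for every $\xi\neq0$ there is $\alpha\in\mathbb R^m$ such that $M^{(\xi,\alpha)}$ is positive.

*Proof.* For $n=0$ the second condition is vacuous, and (P1) is positivity itself. Let $n\ge1$. If $q\in M$ is positive, then (P1) holds, and $\alpha_j=-\deg_{(\xi,0)}(q_je_j)$ makes $q^{(\xi,\alpha)}$ positive.

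For the converse, call a vector $q$ with real exponents *good for* $\xi$ if every $\mathrm{in}_\xi(q_j)$ is nonzero and has nonnegative coefficients. Given $\xi\neq0$, take $w=(\xi,\alpha)$ and a positive $f\in M^w$, and lift $f$ to $q$ by Lemma 7. The vector $\mathrm{in}_w(q)$ has the same coefficients as $f$. Its coordinates are nonzero, so they equal $\mathrm{in}_\xi(q_j)$. Thus $q$ is good for $\xi$.

Replace the $\rho_k$ by nearby rational numbers that are still pairwise incongruent modulo $1$. This moves the exponents of $q$ slightly and changes no coefficient. If the change is small enough, the leading monomials of each new coordinate come from leading monomials of the old one. So we obtain a vector that is good for $\xi$ and is a combination of elements of $M$ with coefficients that have rational exponents.

For the same reason, a vector that is good for $\xi$ is good for all nearby directions. By compactness of the unit sphere, finitely many of these vectors serve all $\xi\ne0$. Let $d$ be a common denominator of their exponents. Let $A_d$ be the Laurent polynomial ring in $X_1^{1/d},\dots,X_n^{1/d}$, and let $M_d\subseteq A_d^m$ be the $A_d$-module generated by $M$. It satisfies (P1) and (P2), so by Theorem 2 it contains a positive vector.

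Finally, consider the $\mathbb R$-linear map $A_d\to A$ that sends $X^a$ to $X^{\lfloor a\rfloor}$, rounding each exponent down. It is $A$-linear, so applied coordinatewise it maps $M_d$ into $M$. It also maps positive vectors to positive vectors. ∎

To write this recursion as a real formula, we need a description of all the modules involved by vectors of bounded size. Call $\Gamma\subseteq M$ **universal** for $M$ if it generates $M$ and, for every weight $w$ and every $q\in M$, the vector $\mathrm{in}_w(q)$ is an $A$-linear combination of vectors $\mathrm{in}_w(g)$ with $g\in\Gamma$. The set $\Gamma$ may be infinite.

**Lemma 9.** There is an elementary function $\beta(n,m,d)$ with the following property. Let $G_1,\dots,G_m\in\mathbb R[X_1,\dots,X_n]$ have degree at most $d$, and let $M=\{q\in A^m:\sum_jq_jG_j=0\}$. Then the elements of $M$ whose coordinates are ordinary polynomials of degree at most $\beta(n,m,d)$ form a universal set for $M$.

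*Proof.* We use two classical bounds, both independent of the coefficients.

- The solutions of a homogeneous linear equation over a polynomial ring over a field are generated by solutions of elementary degree [22].
- For an ideal generated in degree at most $e$ in $\nu$ variables, the reduced Gröbner basis for any monomial order has degree at most $2(e^2/2+e)^{2^{\nu-1}}$ [17].

Homogenise every $G_j$ to degree $d$ with a new variable $X_0$. Let $\hat M$ be the module of polynomial solutions of the homogenised equation. It is generated by homogeneous vectors of elementary degree. Write a vector $q$ as $\sum_jq_jY_j$, and let $\mathcal I$ be the ideal of $\mathbb R[X_0,\dots,X_n,Y_1,\dots,Y_m]$ generated by $\hat M$. This ideal is homogeneous in $X$ and in $Y$ separately. Its part of $Y$-degree $0$ is zero, and its part of $Y$-degree $1$ is $\hat M$. Let $\beta$ be the resulting bound on its reduced Gröbner bases.

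Given $w=(\xi,\alpha)$, assign the weights $0$, $\xi$ and $\alpha$ to $X_0$, to $X_1,\dots,X_n$ and to $Y_1,\dots,Y_m$. Add one constant to all weights to make them positive; this does not affect initial forms of homogeneous polynomials. Let $\mathcal G$ be the reduced Gröbner basis of $\mathcal I$ for a monomial order refining these weights. Its elements are homogeneous in $X$ and in $Y$, and their initial forms generate the ideal of initial forms of $\mathcal I$ [32, Corollary 1.9].

Let $q\in M$. After multiplying by a monomial, we may assume that $q$ is polynomial. Homogenising its coordinates to a common degree gives $\hat q\in\hat M$. By comparing $Y$-degrees, $\hat q$ is a combination over $\mathbb R[X_0,\dots,X_n]$ of the elements of $\mathcal G$ of $Y$-degree $1$, and its initial form is such a combination of their initial forms.

Now set $X_0=1$. On homogeneous polynomials this merges no terms, so it commutes with taking initial forms. It turns those elements of $\mathcal G$ into elements of $M$ of degree at most $\beta$. ∎

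**Lemma 10.** Let $\Gamma$ be universal for $M$, and suppose that all its elements use only terms from one finite set $T$. If $w=(\xi,\alpha)$ and $\xi\ne0$, then $\Gamma^w=\{g^w:g\in\Gamma\}$ is universal for $M^w$.

*Proof.* Substituting $X_i=1$ in the definition of universality shows that $\Gamma^w$ generates $M^w$.

Let $w'$ be a weight for $M^w$, extended by giving $X_i$ weight $0$. Let $f\in M^w$, and lift it to $q=\sum_kX_i^{\rho_k}g_k$ by Lemma 7. For small $\varepsilon>0$, the weight $w''=w+\varepsilon w'$ satisfies $\mathrm{in}_{w''}=\mathrm{in}_{w'}\circ\mathrm{in}_w$ on $q$ and on every vector with terms in $T$. The substitution $X_i=1$ preserves $w'$-degrees and merges no terms of a $w$-initial part. Hence
$$\mathrm{in}_{w'}(f)=\mathrm{in}_{w''}(q)\big|_{X_i=1},\qquad \mathrm{in}_{w'}(g^w)=\mathrm{in}_{w''}(g)\big|_{X_i=1}\quad(g\in\Gamma).$$

The summands of $q$ share no terms, so $\mathrm{in}_{w''}(q)$ is a sum of some of the vectors $X_i^{\rho_k}\mathrm{in}_{w''}(g_k)$. Each $\mathrm{in}_{w''}(g_k)$ is an $A$-linear combination of vectors $\mathrm{in}_{w''}(g)$ with $g\in\Gamma$. Setting $X_i=1$ expresses $\mathrm{in}_{w'}(f)$ as a combination of the vectors $\mathrm{in}_{w'}(g^w)$. ∎

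**Theorem 3.** Let $G_1,\dots,G_m$ be Laurent polynomials in $X_1,\dots,X_n$ whose coefficients are rational polynomials in a tuple $u$ of real parameters. One can compute in elementary time a real formula that defines the set of $u$ for which $\sum_jq_jG_j=0$ has a solution in $(A^+)^m$.

*Proof.* A *family* consists of a finite set $T$ of terms and a real formula $\gamma(u,g)$, with $g$ ranging over $\mathbb R^T$, such that each set $\Gamma_u=\{g:\gamma(u,g)\}$ is universal for the module $M_u$ that it generates. After multiplying the $G_j$ by a common monomial, Lemma 9 presents the solution modules as a family of elementary size. Here $\gamma$ says that all coefficients of $\sum_jg_jG_j$ vanish.

For every family we construct a formula expressing that $M_u$ is positive, by induction on $n$ and using Lemma 8.

Condition (P1) says that, for every $r\in\mathbb R^n_{>0}$, the real span of $\{g(r):g\in\Gamma_u\}$ meets $\mathbb R^m_{>0}$. Every element of this span is a combination of at most $m$ of these vectors, so the condition is first-order. This settles $n=0$.

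Let $n\ge1$, and fix an index $i$. For weights $w=(\xi,\alpha)$ such that $\xi_i$ is the first nonzero entry of $\xi$, the relation $g'=g^w$ is first-order. To express it, compare the degrees of the terms that have nonzero coefficients in $g$; these degrees are linear in $w$. By Lemma 10, the sets $\Gamma_u^w$ form a family with parameters $(u,w)$, in $n-1$ variables and on at most $|T|$ terms. (For the other weights take the set $\{0\}$.) By induction, positivity of $M_u^w$ is first-order in $(u,w)$. Distinguishing the $n$ possible indices $i$ and quantifying $\forall\xi\neq0\ \exists\alpha$ gives the second condition of Lemma 8.

The recursion has depth $n$ and branching at most $n$, and the set of terms never grows. So the formula has elementary size. ∎

**Theorem 4.** Given a stochastic HDMAS and a state $s$, one can compute in elementary time a real formula defining $K_s$.

*Proof.* By Lemma 6 we must express the solvability of (1). Take the disjunction over all choices of which unknowns among $Q$ and the $q_I$ are zero, and apply Theorem 3 to the equation in the remaining unknowns. ∎

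## 5 Model checking

We first treat a single objective, given by an LTL formula or a Büchi automaton. The algorithm is as follows.

1. Replace the model by its product with a deterministic Muller automaton for the objective.
2. Compute a real formula for each cone $K_s$, by Theorem 4.
3. Use these formulae to decide the relations $s\to_Et$, and list the traps.
4. Write conditions (C1) and (C2) as a real formula $\mathrm{Cert}(v)$.
5. Answer the query about $\mathrm{Cert}$ by quantifier elimination.

**Theorem 5.** Let $\mathcal M$ be a stochastic HDMAS, $s$ a state, $\Omega$ an ω-regular objective, $p$ a rational number and ${\bowtie}\in\{\ge,>\}$.

1. The statements $\exists C\,\forall N\ \mathrm{val}_{C,N}(s,\Omega)\bowtie p$ and $\forall N\,\exists C\ \mathrm{val}_{C,N}(s,\Omega)\bowtie p$ are decidable in elementary time.
2. The numbers $\underline{\mathrm{val}}(s,\Omega)$ and $\overline{\mathrm{val}}(s,\Omega)$ are algebraic. In elementary time one can compute them and decide whether the supremum and the infimum defining them are attained.
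3. For every $C$, some finite team has a strategy that guarantees probability at least $\mathrm{val}_{C,\infty}(s,\Omega)$ against every number of opponents, and whose only memory is the state of a deterministic Muller automaton for $\Omega$.

*Proof.* The product in step 1 is a stochastic HDMAS of elementary size with the same guards. Its histories from the initial state correspond bijectively to those of $\mathcal M$, so it has the same values. We may thus assume that $\Omega$ is a Muller objective. Claim 3 is then the combination of the two parts of Theorem 1.

By Lemma 1 and Theorem 1,
$$\exists C\,\forall N\ \mathrm{val}_{C,N}(s,\Omega)\bowtie p\iff\exists C\ \mathrm{val}_{C,\infty}(s,\Omega)\bowtie p\iff\exists v\,\big(\mathrm{Cert}(v)\wedge v(s)\bowtie p\big),$$
and this holds for all real $p$. It decides the first statement of claim 1. It also shows that $\underline{\mathrm{val}}(s,\Omega)$ is the supremum of $\{v(s):\mathrm{Cert}(v)\}$, and that it is attained iff this set has a maximum. The set is defined by a real formula of elementary size, which gives claim 2 for the lower value.

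Let $\Omega'=S^\omega\setminus\Omega$, and let $\bowtie'$ be the other element of $\{\ge,>\}$. By Lemma 1(2), the second statement of claim 1 is the negation of
$$\exists N\,\forall C\ \ \mathrm{val}_{N,C}(s,\Omega')\bowtie'1-p .$$
Likewise, $\overline{\mathrm{val}}(s,\Omega)=1-\underline{\mathrm{val}}(s,\Omega')$, and one is attained iff the other is. ∎

When a sufficient $C$ exists, the least one can be found by trying $C=0,1,2,\dots$ in the finite games $\mathcal M[C,b(C)]$.

In the full logic, one quantifier may bind occurrences in several nested operators. We handle this by computing limits of state extensions.

**Theorem 6.** Given a stochastic HDMAS $\mathcal M$, an assignment $\theta$ and a state formula $\varphi$ of $\mathcal L_{\mathrm P}$, the set $\{s:\mathcal M,s,\theta\models\varphi\}$ is computable in elementary time.

*Proof.* For a state subformula $\psi$, let $[\![\psi]\!](C,N)\subseteq S$ be its extension when $y_1=C$, $y_2=N$ and the parameters have the values given by $\theta$.

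Call a function $f$ from $\mathbb N^2$ to a finite set *stable* if it is eventually constant in each argument whenever the other is fixed, and both resulting limit functions are eventually constant. Its *profile* is the list of the values
$$f(C_0,N_0),\quad\lim_Nf(C_0,N),\quad\lim_Cf(C,N_0),\quad\lim_C\lim_Nf(C,N),\quad\lim_N\lim_Cf(C,N)$$
for $C_0\in\{0,\theta(y_1)\}$ and $N_0\in\{0,\theta(y_2)\}$. A pointwise combination of finitely many stable functions is stable, and its profile is the same combination of their profiles.

We show by induction that $[\![\psi]\!]$ is stable, and compute its profile. The atomic and Boolean cases are immediate.

Let $\psi=\langle\!\langle t_1,t_2\rangle\!\rangle^{\bowtie p}\chi$, and let $\psi_1,\dots,\psi_r$ be the maximal state subformulae of $\chi$. Interpreting them by a tuple $Z\in(2^S)^r$ turns $\chi$ into an LTL objective $\Omega_Z$. Put
$$h_Z(C,N)=\{s:\mathrm{val}_{t_1,t_2}(s,\Omega_Z)\bowtie p\},$$
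where the terms are evaluated at $y_1=C$ and $y_2=N$. This set grows with $C$ and shrinks with $N$, so $h_Z$ is stable. If $(t_1,t_2)=(y_1,y_2)$, its two iterated limits are given by Theorem 5(1). Every other profile entry is determined by a finite game, by Lemma 1(4), and is computed by (G1). Now
$$[\![\psi]\!](C,N)=h_{Z(C,N)}(C,N),\qquad\text{where } Z(C,N)=\big([\![\psi_j]\!](C,N)\big)_{j\le r}.$$
This is a pointwise combination of the finitely many stable functions $h_Z$ and $[\![\psi_j]\!]$.

For the quantifiers, Lemma 2 shows that $\exists y_1$ takes the limit in $C$, that $\forall y_2$ takes the limit in $N$, and that $\forall y_1$ and $\exists y_2$ set their variable to $0$. Each result is an eventually constant function of the other argument, and its profile entries occur in the profile of the quantified subformula.

The answer is an entry of the profile of $[\![\varphi]\!]$. Each subformula requires exponentially many computations of elementary cost, on objectives no longer than $\varphi$. So the total time is elementary. ∎

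## 6 Undecidable extensions

In a **typed** model the controllable and the uncontrollable agents have disjoint sets of actions. The guards then refer to the pair $(k,\ell)$ instead of the sum $k+\ell$, and the argument of Lemma 3 no longer applies. Games and values are defined as before, with lower value $\sup_C\inf_N\mathrm{val}_{C,N}$.

Take a deterministic two-counter machine. Encode its configurations as vectors in $\mathbb N^4$, listing the instruction number, the two counters and the number of steps taken, with $0$ as the initial configuration. The partial successor function $\mathrm{next}$ and its domain are definable by quantifier-free Presburger formulae. The configurations $c_0=0,c_1,c_2,\dots$ of the run are pairwise distinct, and it is undecidable whether the run is finite [27].

Define a typed model with states $s$, $\mathit{win}$ and $\mathit{lose}$. The state $\mathit{lose}$ is absorbing, and $\mathit{win}$ always leads to $s$. At $s$, a pair $(k,\ell)\in\mathbb N^4\times\mathbb N^4$ leads

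- to $\mathit{lose}$, if $k=\ell$ and $\mathrm{next}(\ell)$ is defined;
- otherwise to $\mathit{win}$, if $k=0$ or $k=\mathrm{next}(\ell)$;
- otherwise to $s$.

Let $\pi_+$ and $\pi_-$ denote the probabilities of moving from $s$ to $\mathit{win}$ and to $\mathit{lose}$ in one round.

**Lemma 11.**

1. Suppose the run is finite, and let $0<\varepsilon<1$. The controller has a distribution $\mu$ with support the run such that $\pi_+\ge\mu(c_0)>0$ and $\pi_-\le\varepsilon\pi_+$ against every $\ell$.
2. Suppose the run is infinite, and let $C\in\mathbb N$. The opponent has a distribution $\nu$ on $B_C$ such that $\pi_+\le2\pi_-$ against every $k\in B_C$.

*Proof.* (1) Let the run be $c_0,\dots,c_r$, and take $\mu(c_i)$ proportional to $\varepsilon^{-i}$. If $\ell=c_i$ with $i<r$, then $\pi_-=\mu(c_i)$ and $\pi_+\ge\mu(c_{i+1})=\pi_-/\varepsilon$. For every other $\ell$ we have $\pi_-=0$ and $\pi_+\ge\mu(c_0)$.

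(2) The step count grows along the run, so there is a first configuration $c_{r+1}$ outside $B_C$. Take $\nu(c_i)$ proportional to $2^{-i}$ for $0\le i\le r$. If $k=c_0$, then $\pi_-=\nu(c_0)>1/2$. If $k=c_i$ with $1\le i\le r$, then $\pi_-=\nu(c_i)$ and $\pi_+=\nu(c_{i-1})=2\pi_-$. For every other $k\in B_C$ we have $\pi_+=0$, because $c_{r+1}\notin B_C$. ∎

**Theorem 7.**

1. Given a deterministic typed model in which $\underline{\mathrm{val}}(s,\mathsf{GF}\,\mathit{win})$ is $0$ or $1$, it is undecidable which is the case.
2. Given a deterministic HDMAS in which $\mathrm{val}_{C,C}(s,\mathsf{GF}\,\mathit{win})$ is either $0$ for all $C$ or $1$ for all large $C$, it is undecidable which is the case.
3. Model checking the formula $\exists y\,\langle\!\langle y,y\rangle\!\rangle^{>3/4}\,\mathsf X\,\mathit{win}$ on stochastic HDMAS is undecidable.

*Proof.* (1) Suppose the run is finite, and let $B_C$ contain it. By repeating the distribution of Lemma 11(1), the controller leaves $s$ almost surely, and leaves it for $\mathit{lose}$ with probability at most $\varepsilon$. Let her use $\varepsilon2^{-j}$ in place of $\varepsilon$ while waiting for the $j$-th visit to $\mathit{win}$. Then $\mathsf{GF}\,\mathit{win}$ holds with probability at least $1-\varepsilon$. So the value is $1$ for every $N$.

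Suppose the run is infinite, and let $N\ge C$. If the opponent always plays the distribution of Lemma 11(2), then after any history ending in $s$ the probability of a further visit to $\mathit{win}$ is at most $2/3$. So $\mathsf{GF}\,\mathit{win}$ has probability $0$.

(2) Build a homogeneous model with the same states and ten actions, whose counts form two vectors $x,x'\in\mathbb N^5$. From $s$ it moves to $\mathit{win}$ if $|x|>|x'|$, and to $\mathit{lose}$ if $|x|<|x'|$. If $|x|=|x'|$, it applies the typed rule, with the first four entries of $x$ as $k$ and the first four entries of $x'$ as $\ell$.

In $\mathcal M[C,C]$, call a joint action *regular* if it puts all $C$ agents on the first five actions, for the controller, or on the last five, for the opponent. For each player, the regular joint actions correspond bijectively to $B_C\subseteq\mathbb N^4$. Two regular actions have the same outcome as in the typed model. If only the controller's action is regular, then $|x|\ge C>|x'|$ and the outcome is $\mathit{win}$. If only the opponent's is regular, the outcome is $\mathit{lose}$.

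Hence both parts of Lemma 11 hold in $\mathcal M[C,C]$ against all joint actions, the first provided that $B_C$ contains the run. The argument for claim 1 now applies.

(3) In the model of claim 2, replace the loop at $s$ by a transition to $\mathit{win}$ with probability $3/4$ and to $\mathit{lose}$ with probability $1/4$. With $\pi_\pm$ as in the unmodified model, the probability of $\mathsf X\,\mathit{win}$ is
$$\tfrac34+\tfrac14(\pi_+-3\pi_-).$$
If the run is finite, Lemma 11(1) with $\varepsilon=1/4$ shows that the value exceeds $3/4$ for large $C$. Otherwise, Lemma 11(2) shows that it is at most $3/4$ for every $C$. ∎

In particular, no algorithm approximates the lower value of typed models, or $\sup_C\mathrm{val}_{C,C}$ in homogeneous ones, with error below $1/2$.

## 7 Concluding remarks

For randomised strategies, the quantifier discipline of [15] permits exact verification of finite-state homogeneous systems, although the values may be irrational and unattained. Homogeneity is essential to this result, and so is the separation of the two agent counters.

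Three questions remain open. First, our elementary bound comes from general degree bounds and is unlikely to be tight. Second, we have no explicit bound on the number of agents needed to come within $\varepsilon$ of the lower value. Third, we let each team randomise jointly, as befits a supervisor. If agents randomise independently, as in [11] for fixed teams, the mixed actions that a team can realise form a smaller class, and Lemma 6 does not apply.
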